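# On the Number of Auxiliary Tasks Needed for a Universal Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that predicts the returns of $K$ random cumulants obtains $K$ features per state. We study how large $K$ must be for these features to determine, to accuracy $\varepsilon$, the value of an arbitrary new reward in an arbitrary environment with $n$ states. Independently drawn cumulants need polynomially many features, whatever their distributions and whatever the readout. For Gaussian cumulants with the best fixed covariance, the number is $\sqrt n/\varepsilon$ up to logarithmic factors. Multiplying all cumulants by one shared, heavy-tailed function of the state reduces it to $O(I/\varepsilon^2)$, where $I\le\log n$ bounds the information that a state carries about its future. We prove that no choice of cumulants improves on this rate. For transition kernels of rank $d$, it gives representations of dimension $O(\log d/\varepsilon^2)$.

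## 1 Introduction

Random cumulants are a popular auxiliary task because they can be learnt before any reward has been seen. Lyle et al. (2021) identified the representation they induce under temporal difference (TD) learning: it consists of the value functions of $K$ independent Gaussian rewards. Their motivating question, of which auxiliary tasks an agent should use, remains largely open. How much does such a representation know about rewards it was not trained on? How many features are enough? Would a different distribution of cumulants need fewer?

These questions are usually approached through the linear span of the features. By that measure every small representation fails in some environment. We instead ask what can be recovered from the features by any readout that has no other access to the transitions. This criterion separates auxiliary tasks by exponential factors, as Table 1 shows.

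| Cumulants | Readout | Number of features |
|---|---|---|
| Any | Linear | $\Theta(n)$ |
| Deterministic | Any | $\Theta(n)$ |
| Gaussian, best fixed covariance | Any | $\tilde\Theta(\sqrt n/\varepsilon)$ |
| Independent, arbitrary distributions | Any | $\tilde\Omega(n^{1/3})$ |
| Gaussian with a shared random scale | Nonlinear | $\Theta(\log n/\varepsilon^2)$, optimal |

*Table 1: Features needed to evaluate arbitrary bounded rewards, for $n^{-1/4}\le\varepsilon\le1/50$. Tildes hide powers of $\log n$.*

Our two main results identify dependence between tasks as the deciding property. Theorem 3.3 shows that no method of drawing cumulants independently gives a small universal representation, even in exact arithmetic. Theorem 4.2 shows that a simple form of dependence does, with a dimension set by the information that a state carries about its future. Theorem 4.3 shows that this dimension is optimal. All proofs are in the appendices.

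## 2 Background

We consider a Markov decision process with a state space $\mathcal X$ of size $n$, a finite action space $\mathcal A$, and a discount factor $\gamma\in(0,1)$. Rewards and cumulants are functions of the state. We write $\|\cdot\|$ for the Euclidean norm, and $c,C$ for positive absolute constants that may change between occurrences.

### 2.1 Value functions and successor measures

A policy $\pi$ has transition matrix $P^\pi$ and resolvent $\Psi=(\mathrm{Id}-\gamma P^\pi)^{-1}$. The *successor measure* of a state $x$ is the distribution

$$\mu^\pi_x=(1-\gamma)\sum_{t\ge1}\gamma^{t-1}(P^\pi)^t(x,\cdot).$$

The value of a reward $r$ is $V^\pi(x)=r(x)+\frac{\gamma}{1-\gamma}\langle\mu^\pi_x,r\rangle$. Evaluating $r$ at $x$ therefore amounts to estimating $\langle\mu^\pi_x,r\rangle$.

### 2.2 Representations induced by cumulants

Let $\mathbf R\in\mathbb R^{n\times M}$ hold $M$ cumulants, and let $\mathbf W\in\mathbb R^{K\times M}$ hold fixed prediction heads. Lyle et al. (2021) model the features $\Phi_t\in\mathbb R^{n\times K}$ by the TD flow

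$$\partial_t\Phi_t=(\mathbf R+\gamma P^\pi\Phi_t\mathbf W-\Phi_t\mathbf W)\mathbf W^\top. \tag{1}$$

Take Gaussian heads and centred i.i.d. cumulants with covariance $\Sigma$. Their Theorem 4.3 shows that as $M\to\infty$ and then $t\to\infty$, the features tend in law to $\Psi Z$, where $Z$ has independent $\mathcal N(0,\Sigma)$ columns. The same form appears for finitely many heads.

**Lemma 2.1.** If $\mathbf W$ has rank $K$, then $\Phi_t(\mathbf W\mathbf W^\top)^{1/2}\to\Psi Z$, where $Z=\mathbf R\mathbf W^\top(\mathbf W\mathbf W^\top)^{-1/2}$. If $\mathbf R$ has independent $\mathcal N(0,\Sigma)$ columns, so does $Z$.

After subtracting the immediate cumulant and rescaling, the features of $x$ are

$$\phi(x)=Z^\top\mu_x^\pi\in\mathbb R^K.$$

### 2.3 Universal representations

A *design* is a probability law for $Z\in\mathbb R^{n\times K}$.

**Definition 2.2.** A design is *$\varepsilon$-sufficient* for a set $\mathcal P$ of distributions on $\mathcal X$ if there is a measurable, possibly randomised readout $f$ such that

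$$\Pr\big[\,|f(Z,Z^\top p,r)-\langle p,r\rangle|\le\varepsilon\,\big]\ge0.9\qquad\text{for all }p\in\mathcal P,\ r\in[-1,1]^n.$$

It is *$\varepsilon$-universal* if this holds with $\mathcal P$ the set of all distributions.

Every distribution $p$ is a successor measure, since we may take $P^\pi=\mathbf 1p^\top$. Universality thus means that one readout serves every environment, policy, discount and state. The environment and reward may depend on the design, but not on the particular draw of $Z$. The readout may also be given the random variables that generated $Z$, since it could resample them from their conditional law.

## 3 Independent cumulants

### 3.1 Warm-up: Linear readouts and deterministic cumulants

**Proposition 3.1.** Let $\varepsilon<1$. A deterministic $\varepsilon$-universal design has $K\ge n-1$. An $\varepsilon$-universal design whose readout is linear in the features has $K\ge cn$.

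The second bound is proved in a single known environment. It therefore also covers features computed from the transition matrix, such as eigenvectors, or singular vectors of the resolvent.

### 3.2 Gaussian cumulants

We next consider the representation found by Lyle et al. (2021).

**Theorem 3.2.** Let $Z$ have independent $\mathcal N(0,\Sigma)$ columns, and let $\varepsilon\le1/50$. For $\Sigma=\mathrm{Id}$, the design is $\varepsilon$-universal once $K\ge C\sqrt{n\log n}/\varepsilon$. For every $\Sigma$, universality requires

$$K\ge c\min\Big\{n,\ \varepsilon^{-1}\sqrt{n/\log n}\Big\}.$$

This representation holds much more than its span reveals, but no tuning of the covariance reduces its dimension substantially below $\sqrt n$.

### 3.3 Arbitrary cumulant distributions

One might hope to do better with sparse, heavy-tailed or multiscale cumulants. The next theorem covers all of these. It assumes nothing about moments, numerical precision, or the dependence between the values that one cumulant takes at different states.

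**Theorem 3.3.** Suppose that the columns of $Z$ are independent, with arbitrary and possibly different laws. If the design is $(1/50)$-universal, then

$$K\ge c\,\big(n/\log^2n\big)^{1/3}.$$

The proof puts noise on a small part of the successor measure, which masks the contribution of most states. A state may still stand out in one task, but it can then be confused with other states that stand out in that task. Identifying it requires several tasks to cooperate. A concentration inequality (Lemma A.1) shows that this is rare under independence, even though the readout can combine tasks in any way.

> **Key insight.** The usefulness of a set of auxiliary tasks depends on their joint law. No distribution for a single cumulant gives a small universal representation when sampled independently.

## 4 Cumulants with a shared scale

### 4.1 Dimension and predictive information

**Definition 4.1.** The *shared-scale design* is $Z_{yk}=G_{yk}/u_y$, where the $G_{yk}$ are standard Gaussian, the $u_y$ are uniform on $(0,1]$, and all are independent.

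This is the Gaussian design with the random covariance $\Sigma=\operatorname{diag}(u_y^{-2})$. By Lemma 2.1, it is learnt by the flow (1) with no change other than rescaling the cumulants. For a reference distribution $\rho$, let

$$\mathcal P(\rho,I)=\{p:\mathrm{KL}(p\,\|\,\rho)\le I\}.$$

**Theorem 4.2.** Let $I\ge1$ and $\varepsilon\in(0,1)$. If $K\ge CI/\varepsilon^2$, the shared-scale design is $\varepsilon$-sufficient for $\mathcal P(\rho,I)$, for every $n$ and every $\rho$. The guarantee persists if the features are perturbed by any vector of norm at most $\varepsilon/100$.

Only the readout depends on $\rho$. Three choices are of interest.

- If $\rho$ is uniform, every distribution satisfies the constraint with $I=\log n$. This gives universality.
- If $\rho$ is the average of $\mu_x^\pi$ over a distribution of starting states, the average divergence is the mutual information between the present and future state. By Markov's inequality, a constant multiple of it covers 99% of starting states.
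- If the transition kernel has rank $d$, there is one $\rho$ for which all policies and states satisfy the constraint with $I=\log d$ (Corollary 4.4).

To see why the design works, write the features as $G^\top w$ with $w_y=p_y/u_y$. A coordinate of $w$ is large with probability proportional to $p_y$, so the large coordinates form a sample of future states. States with small $u_y/\rho_y$ are the likely candidates, and locating a sampled state among them takes about $1+\log(p_y/\rho_y)$ features.

**Theorem 4.3.** Let $\varepsilon\le1/50$ and $I\ge4$, and let $\rho$ be uniform on $n\ge e^I/\varepsilon^2$ states. Every design that is $\varepsilon$-sufficient for $\mathcal P(\rho,I)$ has $K\ge cI/\varepsilon^2$.

> **Key insight.** With a shared scale, the number of features is proportional to the information that a state carries about its future. It has no further dependence on the size of the environment.

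### 4.2 Transfer across policies

The same cumulants can serve many policies, such as those on a value-improvement path. Define $\mu^\pi_{x,a}$ by taking action $a$ first and following $\pi$ afterwards.

**Corollary 4.4.** Suppose that the distributions $P(\cdot\mid x,a)$ span a space of dimension $d$. Then some $\rho$ satisfies $\mathrm{KL}(\mu^\pi_{x,a}\,\|\,\rho)\le\log d$ for all $\pi,x,a$.

Fix a finite set of policies $\Pi$ and a reward $r\in[-1,1]^n$. Use independent shared-scale blocks with a total of

$$K=O\big(\varepsilon^{-2}\log(2d)\log(n|\mathcal A||\Pi|/\delta)\big)$$

cumulants. From $Z$, $\rho$, $r$ and the features $Z^\top\mu^\pi_{x,a}$, one can compute a policy $\hat\pi$ that, with probability at least $1-\delta$, satisfies

$$Q^{\hat\pi}\ge\max_{\pi\in\Pi}Q^\pi-\frac{2\varepsilon}{(1-\gamma)^2}.$$

The transfer bound of Barreto et al. (2017) has an additional term measuring how well the reward is approximated by the span of the cumulants. No such term appears here.

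## 5 Related work

Successor representations (Dayan, 1993) and successor features (Barreto et al., 2017) evaluate new rewards through a linear readout. Random cumulants were used by Dabney et al. (2021) and Farebrother et al. (2023). Following Lyle et al. (2021), Le Lan et al. (2023) and Tang and Munos (2023) analysed the subspaces that such tasks produce. Touati and Ollivier (2021) and Zheng et al. (2026) study representations intended to optimise all rewards. Our results concern evaluation and policy improvement, and they compare cumulants under unrestricted readouts.

Dividing coordinates by uniform variables is the idea behind priority sampling (Duffield et al., 2007) and precision sampling (Andoni et al., 2011). Streaming $\ell_1$-samplers (Jowhari et al., 2011; Jayaram and Woodruff, 2018) already imply that some design is universal with $\varepsilon^{-2}\operatorname{polylog}n$ features. Channel simulation (Harsha et al., 2010; Li and El Gamal, 2018) describes a sample from $p$ in about $\mathrm{KL}(p\|\rho)$ nats, using an encoder that is nonlinear in $p$. Theorem 4.2 attains this information rate with a linear encoder, as value prediction requires, and with one that does not know $\rho$. Its proof also uses instance-optimal recovery (Cohen et al., 2009) and debiasing (Zhang and Zhang, 2014).

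The proof of Theorem 4.3 combines the geometric superposition of Do Ba et al. (2010) with the entropy approach to self-similar measures of Feng and Hu (2009). The proof of Theorem 3.3 uses the paired perturbations of Paninski (2008) and a variant of Talagrand's (1995) inequality for control by several points. We know of no earlier polynomial lower bound for this estimation problem that assumes only independence of the measurements.

## 6 Conclusion

We have determined, up to constants, how many value predictions are needed for arbitrary rewards to be read from a representation. We have also shown that independent auxiliary tasks miss this number by an exponential margin.

Several questions remain. For general independent cumulants, we place the optimal exponent of $n$ only between $1/3$ and $1/2$. Cumulants produced by a single random network are dependent through its hidden layers, and our results do not say where they fall. Finally, the results concern the information in the features under expected TD dynamics. We have not analysed learning from samples or run experiments, and the readout of Theorem 4.2 includes a combinatorial least-squares step.

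## References

- Andoni, Krauthgamer and Onak (2011). Streaming algorithms via precision sampling. *FOCS*.
- Awerbuch and Kleinberg (2008). Online linear optimization and adaptive routing. *JCSS*.
- Barreto et al. (2017). Successor features for transfer in reinforcement learning. *NeurIPS*.
- Cohen, Dahmen and DeVore (2009). Compressed sensing and best $k$-term approximation. *JAMS*.
- Dabney et al. (2021). The value-improvement path. *AAAI*.
- Davidson and Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*.
- Dayan (1993). Improving generalization for temporal difference learning. *Neural Computation*.
- Do Ba, Indyk, Price and Woodruff (2010). Lower bounds for sparse recovery. *SODA*.
- Duffield, Lund and Thorup (2007). Priority sampling for estimation of arbitrary subset sums. *JACM*.
- Farebrother et al. (2023). Proto-value networks. *ICLR*.
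- Feng and Hu (2009). Dimension theory of iterated function systems. *CPAM*.
- Harsha, Jain, McAllester and Radhakrishnan (2010). The communication complexity of correlation. *IEEE Trans. Inf. Theory*.
- Jayaram and Woodruff (2018). Perfect $L_p$ sampling in a data stream. *FOCS*.
- Jowhari, Sağlam and Tardos (2011). Tight bounds for $L_p$ samplers, finding duplicates in streams, and related problems. *PODS*.
- Le Lan et al. (2023). Bootstrapped representations in reinforcement learning. *ICML*.
- Li and El Gamal (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*.
- Lovász and Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*.
- Lyle, Rowland, Ostrovski and Dabney (2021). On the effect of auxiliary tasks on representation dynamics. *AISTATS*.
- Paninski (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*.
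- Talagrand (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*.
- Tang and Munos (2023). Towards a better understanding of representation dynamics under TD-learning. *ICML*.
- Touati and Ollivier (2021). Learning one representation to optimize all rewards. *NeurIPS*.
- Vershynin (2018). *High-Dimensional Probability*. Cambridge University Press.
- Zhang and Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B*.
- Zheng, Jayanth and Eysenbach (2026). Can we really learn one representation to optimize all rewards? arXiv:2602.11399.

## Appendix A: Additional results

We use three published facts.

- **(F1)** If $G$ is a $d\times K$ standard Gaussian matrix, then $\Pr[\min_{\|v\|=1}\|G^\top v\|<\sqrt K-\sqrt d-t]\le e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** If $G$ is an $n\times K$ standard Gaussian matrix, then $\mathbb E\sup\{\|v\|:\|v\|_1\le1,\ G^\top v=0\}\le C\sqrt{\log n/K}$ (the $M^*$ bound; Vershynin, 2018).
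- **(F3)** A log-concave density on $\mathbb R$ with standard deviation $s$ is at most $1/s$ (Lovász and Vempala, 2007).

**Lemma A.1.** Let $z=(z_1,\dots,z_K)$ consist of independent random vectors. Let $\mathbf z=(z_{kj})_{k\le K,\,j\le J}$ be an array of $J$ independent copies of $z$. For a Borel set $A$ of arrays, put

$$d(z,A)=\min_{\mathbf v\in A}\#\big\{k:z_k\notin\{v_{k1},\dots,v_{kJ}\}\big\}.$$

Then $\mathbb E\,J^{d(z,A)}\le1/\Pr[\mathbf z\in A]$.

*Proof.* We use induction on $K$, the case $K=0$ being trivial, and we may assume that $A$ has positive probability. All extrema below are universally measurable.

For a possible last row $v=(v_1,\dots,v_J)$, let $g(v)$ be the probability of the section of $A$ at $v$. Let $g^*=\sup g$, and define

$$\zeta(x)=\min\Big\{J/g^*,\ \inf_{v\ni x}1/g(v)\Big\}\in[1/g^*,J/g^*].$$

A section with $z_K\in v$ can be used at no cost, and any section can be used at cost one. The induction hypothesis therefore gives $\mathbb E[J^{d(z,A)}\mid z_K]\le\zeta(z_K)$. Also $g(v)\le1/\max_j\zeta(v_j)$. Hence

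$$\mathbb E\,J^{d(z,A)}\cdot\Pr[\mathbf z\in A]\le\mathbb E\frac{\zeta_0}{\max_{1\le j\le J}\zeta_j},$$

where $\zeta_0,\dots,\zeta_J$ are independent copies of $\zeta(z_K)$.

Condition on their multiset of values, and let $\theta\in[1,J]$ be the ratio of the largest to the second largest. The fraction equals $\theta$ for one of the $J+1$ equally likely choices of $\zeta_0$, and is at most $1/\theta$ for the others. Its mean is at most $(\theta+J/\theta)/(J+1)\le1$. ∎

**Lemma A.2.** Let $\sigma>0$, and let $\tau:[0,1]\to[\sigma,\infty)$ be smooth with $0\le u\tau'(u)\le\tau(u)$. There is a function $\psi(t,u)$ with these properties:

1. It is $C$-Lipschitz in $t$, equals $0$ for $t\le\tau(u)$, and equals $ut$ for $t\ge2\tau(u)$.
2. If $u$ is uniform on $(0,1]$ and $\xi$ is an independent standard Gaussian, then $\mathbb E\,\psi(p/u+\sigma\xi,u)=p$ for every $p\ge0$.

*Proof.* Fix a smooth $h$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $g(t,u)=h(t/\tau(u))$ and $\mathcal SF=tF-\sigma^2\partial_tF$, and define

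$$\psi=\mathcal S\big[ug-u(1-u)\partial_ug+(1-u)\mathcal S\partial_tg\big].$$

In the variable $\theta=t/\tau$, the function $\psi/\tau$ is $u\theta h(\theta)$ plus finitely many terms $\theta^ih^{(j)}(\theta)$ with $j\ge1$. Their coefficients are fixed polynomials in $u$, $\sigma/\tau$ and $u\tau'/\tau$, all of which lie in $[0,1]$. This proves the first property.

Gaussian integration by parts gives $\mathbb E(\mathcal SF)(w+\sigma\xi)=w\,\mathbb EF(w+\sigma\xi)$. Taking $w=p/u$ yields

$$\mathbb E_\xi\,\psi(p/u+\sigma\xi,u)=p\,\mathbb E_\xi\frac{d}{du}\Big[(u-1)\,g(p/u+\sigma\xi,u)\Big].$$

For $p>0$, the bracket tends to $-1$ as $u\to0$ and vanishes at $u=1$. Integrating over $u$ proves the second property. For $p=0$ the right side is zero. ∎

## Appendix B: Proofs

### B.1 Proof of Lemma 2.1

The linear part of (1) is $\Phi\mapsto-(\mathrm{Id}-\gamma P^\pi)\Phi\mathbf W\mathbf W^\top$, whose eigenvalues have negative real part. So $\Phi_t$ converges to the equilibrium $\Psi\mathbf R\mathbf W^\top(\mathbf W\mathbf W^\top)^{-1}$. The second claim holds because $\mathbf W^\top(\mathbf W\mathbf W^\top)^{-1/2}$ has orthonormal columns. ∎

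### B.2 Proof of Proposition 3.1

If $K\le n-2$, some $v\ne0$ is orthogonal to $\mathbf 1$ and to the columns of $Z$. Its normalised positive and negative parts have the same features. Their values under $r=\operatorname{sign}v$ are $1$ and $-1$.

For the second claim, take $P^\pi=\mathrm{Id}$ and a uniformly random $r\in\{\pm1\}^n$. A linear readout outputs a vector $Zw$, whose signs must agree with $r$ at $0.9n$ states in expectation. For fixed $Z$ and $K\le n$, Sauer's lemma allows at most $(en/K)^K$ sets of the form $\{y:(Zw)_y>0\}$. By the sub-Gaussian maximal inequality, the expected best agreement is at most $n/2+\sqrt{nK\log(en/K)/2}$. Hence $K\ge cn$. ∎

### B.3 Proof of Theorem 3.2

**Upper bound.** Split the columns into two groups of size $K_0$. Let $\bar p$ be any distribution with the same first $K_0$ features as $p$. By (F2), $\|p-\bar p\|^2\le C\log n/K_0$ with probability at least $0.95$. Using the second group, output

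$$\langle\bar p,r\rangle+\frac1{K_0}\sum_k\langle r,z_k\rangle\langle p-\bar p,z_k\rangle.$$

Given $\bar p$, this has mean $\langle p,r\rangle$ and variance at most $2n\|p-\bar p\|^2/K_0\le Cn\log n/K_0^2$. Chebyshev's inequality gives the claim.

**A convention.** Here and in B.4, reserve a state $y_0$ with reward zero to hold unused mass. Up to a known vector, the features are then those of the remaining coordinates under the cumulants $z_k-z_k(y_0)\mathbf 1$. This change preserves independence and Gaussianity. We may therefore use any nonnegative vector $p$ of mass at most one, and we write $n$ in place of $n-1$.

**Lower bound.** Suppose that $K$ is below the stated bound, with $c$ small. Let $(b_y)$ be vectors with Gram matrix $\Sigma$; the case $\Sigma=0$ is trivial. Put $m=\min(2K+1,\operatorname{rank}\Sigma)$, and choose a set $N$ of $m$ states maximising $\det\Sigma_N$.

Let $X$ be the complement of $N$, so $|X|\ge n/2$. For $y\in X$, write $b_y=\sum_{i\in N}c_{yi}b_i+b_y^\perp$, with $b_y^\perp$ orthogonal to every $b_i$. Exchanging $i$ for $y$ multiplies the determinant by $c_{yi}^2+\|b_y^\perp\|^2(\Sigma_N^{-1})_{ii}$. With $\beta=\max_y\|b_y^\perp\|$, maximality gives

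$$|c_{yi}|\le1,\qquad\beta^2(\Sigma_N^{-1})_{ii}\le1.$$

For $r\in\{\pm1\}^X$, extended by zero, define

$$v=\frac1{|X|}\sum_{y\in X}r_y\Big(e_y-\sum_{i\in N}c_{yi}e_i\Big).$$

Then $\langle v,r\rangle=1$, and $Z^\top v$ is independent of the rows $Z_N$. For random signs, $\mathbb E\|v_N\|_1\le m/\sqrt{|X|}$ and $\mathbb E\,v^\top\Sigma v\le\beta^2/|X|$. Fix signs for which neither quantity exceeds three times its bound.

Let $L=20\sqrt{\log n}$, and let $\nu\sim\mathcal N(0,\beta^2(mL)^{-2}\Sigma_N^{-1})$ be supported on $N$. Set

$$p^\pm=2\varepsilon(|v|\pm v)+\frac{\mathbf 1_N}{4m}+\nu.$$

With probability at least $0.99$, all $|\nu_i|\le1/(4m)$. Then $p^\pm\ge0$, and its mass is at most $4\varepsilon(1+3m/\sqrt{|X|})+1/2\le1$. The values $\langle p^\pm,r\rangle$ are deterministic and differ by $4\varepsilon$. A universal readout therefore identifies the sign with probability at least $0.89$.

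If $\beta=0$, the two feature vectors coincide, which is a contradiction. Otherwise $m=2K+1$. Given $Z$, the feature laws are Gaussian, with means differing by $4\varepsilon Z^\top v$. Their common covariance is $\beta^2(mL)^{-2}S$, where $S=Z_N^\top\Sigma_N^{-1}Z_N$.

The matrix $S$ is Wishart, so $\mathbb E\operatorname{tr}S^{-1}=K/(m-K-1)=1$. The expected KL divergence between the two laws is thus at most $24\varepsilon^2m^2L^2/|X|$. For small $c$, Pinsker's inequality gives a contradiction. ∎

### B.4 Proof of Theorem 3.3

Fix a large constant $C_1$. Suppose that $K^3\log^2n\le c_1n$, where $c_1$ is sufficiently small in terms of $C_1$. Set

$$L=3\sqrt{\log n},\quad J=\lceil C_1LK\rceil,\quad m=16JK,\quad s=\lceil Lm\rceil,\quad a=\frac1{20s}.$$

Then $n$ and $s$ are large, $m\le n/4$, $4s/J^2\le0.05$, and $s\le CC_1K^2\log n$.

**Step 1: Choosing states that are usually masked.** For a set $N$ of $m$ states, let $d_y=a$ on $N$ and $d_y=a/n$ elsewhere. For a subspace $U\subseteq\mathbb R^n$ and $y\notin N$, define

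$$\lambda_y(U)=\sup_{z\in U\setminus\{0\}}\frac{a^2z(y)^2}{\sum_xd_x^2z(x)^2}\le n^2,$$

with $\lambda_y(\{0\})=0$. This quantity is increasing in $U$.

The ratio $\lambda_y/(1+\lambda_y)$ is at most the leverage score of $y$ in the restriction of $U$ to $N\cup\{y\}$. These scores are the diagonal entries of an orthogonal projection, so they sum to at most $\dim U$. For a uniformly random pair $(N,y)$, symmetry gives

$$\mathbb E\min(\lambda_y(U),1)\le2\dim U/m.$$

Apply this to the column span $U$ of $Z$, and to the span $U^+$ of $J$ independent copies of $Z$. By Markov's inequality there are a fixed $N$ and a fixed set $X$ disjoint from it, of even size at least $n/4$, such that every $y\in X$ satisfies

$$\mathbb E\min(\lambda_y(U),1)\le8K/m,\qquad\Pr[\lambda_y(U^+)>1]\le8JK/m=\tfrac12. \tag{2}$$

Let $U_{-k}$ be the span of all columns but the $k$th. Call $y\in X$ *exposed* if $\lambda_y(U_{-k})>1$ for every $k$. With $A=\{\lambda_y(U^+)\le1\}$, an exposed state has $d(z,A)\ge2$. Lemma A.1 gives

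$$\Pr[y\text{ is exposed}]\le2/J^2. \tag{3}$$

This is the only use of independence between the columns.

**Step 2: The hard instance.** Pair the states of $X$. Independently in each pair, give reward $+1$ to a random member and $-1$ to the other. Set $r=0$ outside $X$. For $b\in\{\pm1\}$, let $p^b$ be the sum of three parts.

- *Background.* Each state $y$ receives mass $d_y(L+g_y)$, with independent standard Gaussian $g_y$.
- *Decoys.* Draw a Poisson process on $X\times[0,4]$ with uniform intensity and mean size $s$. Each point $(y,t)$ adds mass $at$ at $y$.
- *Signal.* Draw $s$ independent points $(y,t)$, uniformly from $\{y:r_y=b\}\times[1,2]$. Each adds mass $at$ at $y$.

The instance is independent of $Z$. The decoys' contribution to $\langle p^b,r\rangle$ has mean zero and variance at most $16a^2s$. With probability at least $0.95$, this contribution is at most $as/4$ in magnitude, there are at most $2s$ decoys, and all $|g_y|\le L$.

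On this event $p^b\ge0$, and its mass is at most $4as+8as+2as<1$. Moreover,

$$b\,\langle p^b,r\rangle\ge as-as/4-2La\ge1/40.$$

A universal readout therefore finds $b$ with probability at least $0.85$. We show that the two feature laws, given $Z$ and $r$, have expected total variation distance at most $0.1$. This is a contradiction.

**Step 3: The effect of one signal point.** Fix $Z$, and give $U$ the inner product $\sum_xd_x^2z(x)z'(x)$. The features determine, and are determined by, the functional $z\mapsto\langle p,z\rangle$ on $U$. Identify this functional with a vector in $U$.

The background then becomes a standard Gaussian vector $g$ plus a constant. Mass $a$ at $y$ becomes a vector $x_y$ with $\|x_y\|^2=\lambda_y(U)$. The projection of $x_y$ onto $U_{-k}$ has squared norm $\lambda_y(U_{-k})$.

Let $f_0$ be the density produced by the background and decoys. Let $f_y$ be the density after adding $tx_y$, with $t$ uniform on $[1,2]$. Neither depends on $r$. We bound $\chi_y^2=\int(f_y-f_0)^2/f_0$ for unexposed $y$.

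If $\|x_y\|\le2$, convexity and data processing give

$$\chi_y^2\le e^{4\|x_y\|^2}-1\le C\min(\lambda_y(U),1).$$

If $\|x_y\|>2$, choose $k$ with $\lambda_y(U_{-k})\le1$. Then $U_{-k}$ has codimension one in $U$. Fixing a unit normal $\mathbf n_k$, we have

$$x_y=\alpha_y\mathbf n_k+v_y,\qquad\|v_y\|\le1,\qquad1\le|\alpha_y|\le n.$$

Sort these states into at most $CK\log n$ classes, according to $k$, the sign of $\alpha_y$, and the dyadic interval containing $|\alpha_y|$.

Let $B$ be the class of $y$. Draw $y'$ uniformly from $B$, and put $t'=t\alpha_y/\alpha_{y'}$. The point $\omega=(y',t')$ has density at most $8$ with respect to the uniform law on $B\times[0,4]$. Also,

$$tx_y=t'x_{y'}+\Delta(\omega),\qquad\|\Delta(\omega)\|\le6.$$

Thus $f_y$ is obtained by inserting the extra decoy $\omega$ and shifting $g$ by $\Delta(\omega)$.

Let $m_B=s|B|/|X|$ be the expected number of decoys in $B$. By the Mecke formula for Poisson processes, the modified joint law of the decoys and $g$ has density at most

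$$\frac8{m_B}\sum_{\text{decoys }\omega\text{ in }B}\exp\Big(\langle\Delta(\omega),g\rangle-\tfrac12\|\Delta(\omega)\|^2\Big)$$

with respect to the original law. Its second moment is at most $64e^{36}(1+1/m_B)$. By data processing, $\chi_y^2\le C(1+1/m_B)$.

Summing over both cases and using (2),

$$\mathbb E\sum_{y\text{ unexposed}}\chi_y^2\le C|X|\Big(\frac Km+\frac{K\log n}s\Big)\le\frac{C|X|K\log n}s. \tag{4}$$

**Step 4: Exchanging the signal.** Change the signal points from $b=1$ to $b=-1$ one at a time. Given $r$, the other signal points are independent summands, and adding them cannot increase total variation. The distance between the two feature laws is therefore at most

$$\frac s{|X|}\Big\|\sum_{\text{pairs }(y,y')}r_y(f_y-f_{y'})\Big\|_{L^1}.$$

By (3), pairs containing an exposed state contribute at most $4s/J^2\le0.05$ in expectation.

For the other pairs, use $\|F\|_{L^1}^2\le\int F^2/f_0$. The signs are independent, so cross terms vanish on averaging over $r$. By (4), their expected contribution is at most

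$$\frac s{|X|}\Big(2\,\mathbb E\sum_{y\text{ unexposed}}\chi_y^2\Big)^{1/2}\le C\sqrt{\frac{sK\log n}n}\le C\sqrt{C_1c_1}\le0.05.\qquad∎$$

### B.5 Proof of Theorem 4.2

Restrict attention to the support of $\rho$. For a small constant $c_0$ and a large constant $C_0$, set

$$\sigma=c_0\varepsilon^2/\sqrt I,\qquad k=\varepsilon^2/\sigma^2.$$

Split $G$ into blocks $G_1,G_2$, each with $K_0\ge C_0k$ columns. Define

$$w_y=p_y/u_y,\qquad\ell_y=\log(e+\sigma u_y/\rho_y),\qquad\tau_y=8\sigma\sqrt{\ell_y}.$$

The readout knows $\ell_y$ and $\tau_y$, and it receives $G^\top w$.

The readout first adds $\mathcal N(0,\varepsilon^2\mathrm{Id})$ noise to its input, and afterwards uses only the sum. An input error of norm $\varepsilon/100$ then changes the law of the output by less than $0.01$ in total variation. It suffices to prove success with probability $0.95$ for exact features. We treat the added noise as an extra row of $G$ belonging to a dummy coordinate $w_\circ=\varepsilon$. Sums over $y$ exclude this coordinate.

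**Step 1: The large coordinates are cheap to describe.** Let

$$Q=\sum_y\min(w_y,\tau_y)^2,\qquad\Lambda=\sum_ye^{-2\ell_y}.$$

Integration over each $u_y$ gives $\mathbb E\Lambda\le1/\sigma$.

Put $\tau_y^*=8\sigma\sqrt{\log(e+p_y/\rho_y)}$. If $w_y>\sigma$ then $\tau_y\le\tau_y^*$, so in all cases $\min(w_y,\tau_y)\le\min(w_y,\tau_y^*)$. The square of the right side has mean at most $2p_y\tau_y^*$. By Jensen's inequality,

$$\sum_yp_y\log(e+p_y/\rho_y)\le I+\log(e+1)\le4I.$$

Cauchy–Schwarz now gives $\mathbb EQ\le32\sigma\sqrt I$, and hence

$$\mathbb E[Q+\sigma^2\Lambda]\le33c_0\varepsilon^2. \tag{5}$$

Except with probability $33c_0$, we have $Q\le\varepsilon^2$ and $\Lambda\le k$. The set $T=\{y:w_y>\tau_y/2\}$ then satisfies $\sum_{y\in T}\ell_y\le k$ and $\|w-w_T\|^2\le2\varepsilon^2$.

**Step 2: A first estimate.** Let $\mathcal F$ be the family of sets $S$ with $\sum_{y\in S}\ell_y\le k$. Each has at most $k$ elements, and

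$$|\mathcal F|\le e^{2k}\prod_y(1+e^{-2\ell_y})\le e^{3k}.$$

Let $\bar w$ minimise $\|G_1^\top(\bar w-w)\|$ over vectors supported on a member of $\mathcal F$.

For large $C_0$, two events hold together with conditional probability at least $0.99$. First, by (F1) and a union bound, $\|G_1^\top v\|\ge\sqrt{K_0}\|v\|/2$ for all $v$ supported on $S\cup T$ with $S\in\mathcal F$. Second, $\|G_1^\top(w-w_T)\|\le2\sqrt{K_0}\varepsilon$.

Since $w_T$ is feasible, $\|G_1^\top(\bar w-w_T)\|\le4\sqrt{K_0}\varepsilon$. It follows that $\|w-\bar w\|\le10\varepsilon$.

**Step 3: Making the error Gaussian.** Put $v=w-\bar w$. The readout knows $b=G_2^\top v$. Let $\sigma_1=\|b\|/K_0$. Conditioning the Gaussian matrix $G_2$ on $b$ gives

$$G_2b/K_0=v+\sigma_1\xi_1+\Delta,\qquad\Delta=\Big(\frac{\|b\|^2}{K_0\|v\|^2}-1-\frac{\sigma_1\langle\xi_1,v\rangle}{\|v\|^2}\Big)v.$$

Here $\xi_1$ is a standard Gaussian vector independent of $(u,v,b)$, on a suitably enlarged probability space. Given $v$, we have $\mathbb E\sigma_1^2=\|v\|^2/K_0$ and $\mathbb E\|\Delta\|^2=3\|v\|^2/K_0$. For large $C_0$, both $\sigma_1\le\sigma$ and $\|\Delta\|\le\sigma$ hold with conditional probability at least $0.99$.

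The readout draws a fresh standard Gaussian vector $\xi_2$ and forms, on the non-dummy coordinates,

$$\hat w=\bar w+G_2b/K_0+\sqrt{\sigma^2-\sigma_1^2}\,\xi_2=w+\sigma\xi+\Delta.$$

If $\sigma_1>\sigma$, it outputs zero, and we define $\xi=\xi_2$. In either case $\xi$ is standard Gaussian given $(u,v,b)$. So $\xi$ is independent of $u$.

**Step 4: The output.** Let $\psi_y$ be the function of Lemma A.2 for the threshold $\tau_y$, viewed as a function of $u_y$. The readout returns

$$\hat V=\sum_yr_y\,\psi_y(\hat w_y,u_y).$$

Compare this with $V'=\sum_yr_y\,\psi_y(w_y+\sigma\xi_y,u_y)$, whose terms are independent and whose mean is $\langle p,r\rangle$.

The first property in Lemma A.2 gives $|\psi_y(w_y,u_y)-p_y|\le C\min(w_y,\tau_y)$. Adding $\sigma\xi_y$ changes this term by at most $C\sigma|\xi_y|$. It changes nothing unless $y\in T$ or $\xi_y>4\sqrt{\ell_y}$. Since $\sigma^2|T|\le Q$, Gaussian tail bounds and (5) give

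$$\operatorname{Var}V'\le C\,\mathbb E[Q+\sigma^2\Lambda]\le Cc_0\varepsilon^2.$$

Finally, let $A=T\cup\{y:\xi_y>3\sqrt{\ell_y}\}$. If $\|\Delta\|\le\sigma$ and $y\notin A$, both $\hat w_y$ and $w_y+\sigma\xi_y$ are at most $\tau_y$. On the events of Steps 1–3, therefore,

$$|\hat V-V'|\le C\sum_{y\in A}|\Delta_y|\le C\sigma\sqrt{|A|}.$$

We also have $\sigma^2\mathbb E|A|\le\mathbb E[Q+\sigma^2\Lambda]\le33c_0\varepsilon^2$. The constants $C$ in this step do not depend on $c_0$. For small $c_0$, Chebyshev's and Markov's inequalities show that $|\hat V-\langle p,r\rangle|\le\varepsilon$ with overall probability at least $0.95$. ∎

### B.6 Proof of Theorem 4.3

Let $k=\lfloor1/(400\varepsilon^2)\rfloor$ and $q=\lfloor e^I/2\rfloor$. Form $kq$ disjoint cells of $\lfloor n/(kq)\rfloor$ states each, arranged in $k$ groups of $q$. We use only distributions and rewards that are constant on cells, and treat the cells as coordinates.

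A *codeword* puts mass $1/k$ on one cell from each group. It has norm $1/\sqrt k$, and its divergence from $\rho$ is at most $\log(2q)\le I$. A greedy choice gives a set $\mathcal C$ of at least $(q/4)^{k/2}$ codewords, any two of which differ in at least half the groups. Their mutual distances are at least $1/\sqrt k$.

Draw $v_1,v_2,\dots$ independently and uniformly from $\mathcal C$, and let

$$p=0.9\sum_{j\ge1}10^{-(j-1)}v_j.$$

By convexity, $p\in\mathcal P(\rho,I)$. Two such distributions with different first codewords are at distance at least $0.7/\sqrt k\ge14\varepsilon$.

Draw $r$ uniformly from $[-1,1]^{kq}$. Fix $Z$ and the readout's randomness so that the failure probability over $(p,r)$ is at most $0.1$. Call $p$ *good* if its failure probability over $r$ is at most $0.2$. Then $p$ is good with probability at least $1/2$.

If two good distributions have the same features, then $\Pr_r[|\langle p-p',r\rangle|\le2\varepsilon]\ge0.6$. By (F3), this forces $\|p-p'\|<12\varepsilon$. So $v_1$ can be recovered from $\phi=Z^\top p$ with probability at least $1/2$. Fano's inequality bounds their mutual information:

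$$\mathrm{MI}(v_1;\phi)\ge\tfrac12\log|\mathcal C|-\log2\ge cI/\varepsilon^2.$$

For an upper bound, let $g$ be standard Gaussian in $\mathbb R^K$, and set $H(t)=\mathrm{MI}(\phi;\phi+tg)$. We have $\phi=0.9Z^\top v_1+0.1\phi'$, where $\phi'$ has the law of $\phi$ and is independent of $v_1$. Subtracting differential entropies gives

$$\mathrm{MI}(v_1;\phi+tg)=H(t)-H(10t).$$

As $t\to0$, the left side tends to $\mathrm{MI}(v_1;\phi)$, by lower semicontinuity and data processing. Telescoping shows that $H(10^{-j})/j\to\mathrm{MI}(v_1;\phi)$.

Since $\phi$ is bounded, $H(t)\le K\log(1/t)+O(1)$ as $t\to0$. Therefore $\mathrm{MI}(v_1;\phi)\le K\log10$. ∎

### B.7 Proof of Corollary 4.4

Choose $d$ transition distributions spanning a parallelepiped of maximal volume, as in the barycentric spanners of Awerbuch and Kleinberg (2008). Let $\rho$ be their average. By Cramer's rule, every $P(\cdot\mid x,a)$ is a combination of them with coefficients in $[-1,1]$, so $P(\cdot\mid x,a)\le d\rho$. Each successor measure is a mixture of transition distributions and satisfies the same inequality. This proves the divergence bound.

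Apply Theorem 4.2 to $O(\log(n|\mathcal A||\Pi|/\delta))$ independent blocks and take medians. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every $Q^\pi(x,a)$ with $\pi\in\Pi$ is estimated to within $\eta=\varepsilon/(1-\gamma)$.

Let $\hat\pi$ be greedy for the maximum of these estimates over $\Pi$. The generalised policy improvement theorem (Barreto et al., 2017, Theorem 1) states that uniform errors of size $\eta$ imply $Q^{\hat\pi}\ge\max_{\pi\in\Pi}Q^\pi-2\eta/(1-\gamma)$. ∎
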